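# Interpreting the correlations between quartimin-rotated factors: Thresholds and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oblique rotations are recommended because they are thought to let the data decide whether the factors are correlated. This paper asks what the correlations reported by the quartimin rotation of $r$ principal components actually estimate. We consider large approximate factor models whose loadings satisfy a fourth-moment condition covering Gaussian, spike-and-slab, and block designs. With Gaussian loadings and uncorrelated factors of distinct strengths, quartimin is consistent for $r=2$, but reports nonvanishing correlations for every $r\ge4$. With many factors and principal component eigenvalues of comparable size, a transition occurs when the kurtosis of the loadings is of order $r$. Far above it, the true factors are recovered on average. Far below it, the eigenvalues of the reported correlation matrix approach, on average, the rescaled square roots of the principal component eigenvalues, whatever the true correlations. For weakly correlated factors with nearly equal strengths and a common loading kurtosis $\kappa>3$, the correlations are multiplied, to first order, by $(\kappa+2r-1)/(\kappa+4r-3)$. A data-driven oblimin parameter restores consistency when every kurtosis exceeds 3.

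**JEL classification:** C38, C55.

**Keywords:** factor model, factor correlation, oblique rotation, quartimin, sparsity.

## 1 Introduction

Principal components are often rotated to make them interpretable. An oblique rotation also produces a matrix of correlations between the factors, which is then given a substantive reading. The usual advice is that allowing for these correlations costs nothing: if the true factors are uncorrelated, the rotation will find them so (Fabrigar, Wegener, MacCallum, and Strahan, 1999; Costello and Osborne, 2005).

Despois and Doz (2022) bring this advice to large macroeconomic panels and recommend the quartimin rotation (Carroll, 1953; Jennrich and Sampson, 1966). In their simulations, which have three factors of equal strength, quartimin does no harm when the loadings are dense and Gaussian, and it finds no correlation when there is none. It does understate nonzero correlations, especially when the loadings are only nearly sparse. In their application to international business cycles, quartimin and sparse PCA agree on the meaning of the factors, yet put the correlation between the European and Northern American cycles at 34% and 59% respectively.

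These findings raise a question: when the variables load on more than one factor, what determines the correlations that quartimin reports?

The literature gives partial information. Numerical comparisons show that estimated correlations depend on the rotation criterion (Browne, 2001; Sass and Schmitt, 2010). Rohe and Zeng (2023) prove that varimax is consistent for independent leptokurtic entries. Freyaldenhoven (2020) and Liu, Wallin, Chen, and Moustaki (2023) give recovery conditions for nonsmooth criteria. Closest to this paper, Cui, Chen, Ouyang, and Xu (2026) show that each criterion in a smooth class containing quartimin fails to recover some sparse loading matrix, and they propose a folded concave alternative. Their result establishes that a bias can exist. To our knowledge, the correlations that quartimin reports in place of the true ones have not been characterized.

We obtain four results, under a fourth-moment condition on the loadings that assigns a kurtosis of at least 3 to each factor.

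First, the usual advice can fail even when the true solution is an exact stationary point of the limiting criterion. Take Gaussian loadings and uncorrelated factors with strengths $d_1>\dots>d_r$. For $r=2$, the true solution is the global minimum. For $r=3$, it ceases to be a local minimum when $d_1^2$ exceeds $3d_2d_3$. For $r\ge4$, every local minimum has correlated factors. We also give the corresponding local condition for sparse loadings.

Secondly, we identify what is reported when there are many factors and the principal component eigenvalues have bounded ratios. If the kurtoses are small relative to $r$, the spectrum of the reported correlation matrix follows a square-root law that involves only those eigenvalues. This can happen even when the proportion of zero loadings tends to one. If the kurtoses are large relative to $r$, the true factors are recovered on average. A version of the square-root law holds for a given dataset under a computable condition, without any model.

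Thirdly, we compute the first-order distortion for every fixed $r$, when the kurtoses are equal and the eigenvalues are nearly equal. Fourthly, when every kurtosis exceeds 3, we show how to choose the oblimin parameter from the data so that the distortion disappears.

Two older ideas enter the square-root law. One is the variational formula for the nuclear norm, familiar from matrix factorization (Srebro, Rennie, and Jaakkola, 2005). The other is the "proportional" solution of Harris and Kaiser (1964), which makes the factor correlation matrix proportional to the Gram matrix of the loadings by construction. We show that quartimin approximately imposes this proportionality of its own accord.

Section 2 sets out the framework and Section 3 states the results. Section 4 applies them to the simulation designs of Despois and Doz (2022), and Section 5 concludes. The proofs are in the Appendix.

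We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The diagonal and off-diagonal parts of a matrix $A$ are $A_d$ and $A_o$. Eigenvalues are listed in decreasing order. Solutions that differ only in the order and signs of the factors are treated as the same.

## 2 Econometric framework

### 2.1 Factor model

The $T\times N$ data matrix is

$$X=F\Lambda'+e, \tag{1}$$

with a known number $r\ge2$ of factors. The rows $\lambda_i'$ of $\Lambda$ are nonrandom; random loadings are handled by conditioning. If the series are standardized, $\Lambda$ refers to the standardized series. Limits are taken as $N,T\to\infty$ with $r$ fixed.

**Assumption 1.** $F'F/T\to_P\Phi_0$, a positive definite correlation matrix. Moreover, $\|e\|^2=o_P(NT)$ and $\max_i T^{-1}\sum_te_{it}^2=O_P(1)$.

**Assumption 2.** $\Lambda'\Lambda/N\to G=\operatorname{diag}(g_1,\dots,g_r)$ with all $g_l>0$. There are $\alpha>0$ and $\kappa_1,\dots,\kappa_r\ge3$ such that the vectors $z_i=G^{-1/2}\lambda_i$ satisfy, for all symmetric $A$ and $B$,

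$$\frac1N\sum_{i=1}^N(z_i'Az_i)(z_i'Bz_i)\to\alpha\Big[\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}(AB)+\sum_{l=1}^r(\kappa_l-3)A_{ll}B_{ll}\Big]. \tag{2}$$

We call $g_l$ the *strength* of factor $l$ and $\kappa_l$ the *kurtosis* of its loadings. The kurtosis is the limiting ratio of $\sum_iz_{il}^4$ to $\sum_iz_{il}^2z_{ik}^2$ for $k\ne l$, so it is large when the variables seldom load on two factors. Assumption 2 covers the following designs with independently drawn rows.

- Centered Gaussian or elliptical rows with covariance $G$ and finite fourth moments. Here $\kappa_l=3$.
- Rows with independent centered entries of kurtosis $\kappa_l\ge3$. Here $\alpha=1$. *Spike-and-slab* loadings, which are Gaussian with probability $p$ and zero otherwise, have $\kappa_l=3/p$.
- The nearly sparse block designs of Section 4.2.

Let $\Sigma=G^{1/2}\Phi_0G^{1/2}$, with eigenvalues $d_1\ge\dots\ge d_r$ and trace $s$. The $d_j$ are the limits of the $r$ largest eigenvalues of $X'X/(NT)$.

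### 2.2 Quartimin rotation

Let $\widehat F$ and $\widehat\Lambda=X'\widehat F/T$ be the principal component estimates, normalized so that $\widehat F'\widehat F/T=I_r$ and $\widehat\Lambda'\widehat\Lambda$ is diagonal. The quartimin rotation $\widehat R$ is a global minimizer of

$$\widehat Q(R)=\frac1N\sum_{i=1}^N\sum_{j\ne k}(\widehat\Lambda R)_{ij}^2(\widehat\Lambda R)_{ik}^2\quad\text{s.t.}\quad\big((R'R)^{-1}\big)_d=I_r. \tag{3}$$

The rotated factors are $\widehat F(\widehat R')^{-1}$, and their correlation matrix is $\widehat\Phi=(\widehat R'\widehat R)^{-1}$.

### 2.3 Limiting problem

In the population, an invertible matrix $V=(v_1,\dots,v_r)$ defines rotated loadings $V'z_i$ and rotated factors $V^{-1}G^{1/2}F_t$. Define $Y=(y_1,\dots,y_r)$ and $\Phi(V)$ by

$$VY'=\Sigma^{1/2},\qquad\Phi(V)=Y'Y=V^{-1}\Sigma(V')^{-1}. \tag{4}$$

Then $\Phi(V)$ is the covariance matrix of the rotated factors. We call $V$ *feasible* if every $y_j$ has unit norm.

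The true solution is $V_0=G^{1/2}$, with $Y_0=\Sigma^{1/2}G^{-1/2}$. For feasible $V$, the correlation between true factor $l$ and rotated factor $j$ is $\rho_{lj}=(Y_0'Y)_{lj}$.

By (2), the population version of (3) is $\alpha q(V)$, where

$$q(V)=\sum_{j\ne k}\Big[\|v_j\|^2\|v_k\|^2+2(v_j'v_k)^2+\sum_l(\kappa_l-3)V_{lj}^2V_{lk}^2\Big]. \tag{5}$$

Let $\mathcal M$ be the set of global minimizers of $q$ among feasible matrices. Local minimizers and stationary points also refer to the feasible set.

**Proposition 1.** *Under Assumptions 1–2, $\mathcal M$ is nonempty and compact, and $\widehat R$ exists with probability tending to one. The distance from $\widehat\Phi$ to $\{\Phi(V):V\in\mathcal M\}$ tends to zero in probability.*

*Proof.* See Appendix A.1. □

## 3 Correlations between the rotated factors

### 3.1 Uncorrelated factors

**Theorem 1.** *Let Assumptions 1–2 hold with $\Phi_0=I_r$ and distinct strengths, ordered so that $g_j=d_j$. For $j<k$, put $a=d_j$, $b=d_k$, $m=s-a-b$, and*

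$$\Delta_{jk}=ab\,(2m+a+\kappa_kb)(2m+b+\kappa_ja)-\big(m(a+b)+4ab\big)^2. \tag{6}$$

*(i) $V_0$ is a stationary point of $q$. If $r=2$, it is the unique global minimizer.*

*(ii) If every $\Delta_{jk}$ is positive, $V_0$ is a strict local minimizer. If some $\Delta_{jk}$ is negative, $V_0$ is not a local minimizer, and $P(\|\widehat\Phi-I_r\|>\delta)\to1$ for some $\delta>0$.*

*(iii) If all $\kappa_l=3$, then*

$$\Delta_{jk}=(a-b)^2(3ab-m^2). \tag{7}$$

*In this case, $V_0$ is a strict local minimizer if $r=3$ and $d_1^2<3d_2d_3$. If $r=3$ and $d_1^2>3d_2d_3$, or if $r\ge4$, then some $\Delta_{jk}$ is negative and no local minimizer has $\Phi(V)=I_r$.*

*Proof.* See Appendix A.2. □

Correlating two factors of unequal strengths can reduce the sum of their squared loadings. In (5), this gain is multiplied by $m$, the total strength of the other factors, whereas the cost involves only the pair itself. With Gaussian loadings, two stronger factors are always enough to tip the balance.

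Sparse loadings are also affected. Take spike-and-slab loadings with 70% zeros, so that $\kappa_l=10$, and five uncorrelated factors with strengths proportional to $(11,10,9,8,1)$. For $a=9$ and $b=1$, expression (6) equals $-64m^2+1260m+14265$, which is negative at $m=29$.

In the setting of Theorem 1, unrotated PCA is consistent, and so is varimax if $\alpha>1/3$ (Appendix A.2). The error is thus introduced by the oblique step.

### 3.2 Many factors

Define the rescaled square roots of the eigenvalues, and the share of the largest one:

$$w_j=\frac{r\sqrt{d_j}}{\sum_k\sqrt{d_k}},\qquad\omega=\frac{\sqrt{d_1}}{\sum_k\sqrt{d_k}}. \tag{8}$$

Let $\kappa_{\min}$ and $\kappa_{\max}$ be the smallest and largest kurtosis.

**Theorem 2.** *Under Assumptions 1–2, let $V\in\mathcal M$, and let $\phi_1,\dots,\phi_r$ be the eigenvalues of $\Phi(V)$.*

*(i) We have*

$$\frac1r\sum_{j=1}^r|\phi_j-w_j|\le\frac{\sqrt{(\kappa_{\max}+1)\,\omega}}{1-\omega}. \tag{9}$$

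*(ii) Suppose $\kappa_{\min}>3$. Put $c=rd_1/s$ and $\eta=\sqrt c\,\big(r/(\kappa_{\min}-3)\big)^{1/4}$. If $\eta+c/r<1$, then*

$$\sum_{l=1}^r\frac{g_l}{s}\Big(1-\max_j\rho_{lj}^2\Big)\le\frac1{(1-\eta-c/r)^2}-1+2\eta. \tag{10}$$

**Corollary 1.** *Consider a sequence of models satisfying Assumptions 1–2, with $r\to\infty$ and $d_1/d_r$ bounded. In each model, take any $V\in\mathcal M$.*

*(i) If $\kappa_{\max}/r\to0$, then $r^{-1}\sum_j|\phi_j-w_j|\to0$.*

*(ii) If $\kappa_{\min}/r\to\infty$, then $r^{-1}\|\Phi(V)-\Phi_0\|_*\to0$ for a suitable order and choice of signs of the factors.*

*Proof.* See Appendix A.3. □

In case (i), the reported spectrum depends on the true correlations only through the $d_j$. If the factors are uncorrelated and half of them are four times as strong as the others, about half of the reported eigenvalues are near $4/3$ and half near $2/3$. If the strengths are equal, the reported spectrum approaches that of $\Phi_0^{1/2}$, rescaled to have trace $r$.

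For spike-and-slab loadings, case (i) applies whenever the expected number $rp$ of nonzero loadings per variable diverges, even if $p\to0$. A high percentage of zeros therefore does not protect the estimated correlations.

The square-root law does not depend on the special form of (2). For any dataset of rank at least $r$, let $\widehat z_i=(\widehat\Lambda'\widehat\Lambda/N)^{-1/2}\widehat\lambda_i$. Let $K$ be the smallest constant such that

$$\frac1N\sum_i(\widehat z_i'A\widehat z_i-\operatorname{tr}A)^2\le K\|A\|_F^2\quad\text{for all symmetric }A. \tag{11}$$

This is the largest eigenvalue of the cross-sectional covariance matrix of $\operatorname{vec}(\widehat z_i\widehat z_i')$. Define $\widehat w_j$ and $\widehat\omega$ by applying (8) to the $r$ largest sample eigenvalues.

**Theorem 3.** *For any such dataset with $\beta:=2\widehat\omega+K\sqrt{2\widehat\omega}<1$, and any global minimizer of (3), the eigenvalues $\widehat\phi_j$ of $\widehat\Phi$ satisfy*

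$$\frac1r\sum_{j=1}^r|\widehat\phi_j-\widehat w_j|\le\sqrt{\frac{2\beta}{1-\beta}}.$$

*Proof.* See Appendix A.3. □

### 3.3 Nearly equal eigenvalues

The preceding bounds are meant for large $r$. The next result measures the distortion for any fixed $r$.

**Theorem 4.** *Let Assumptions 1–2 hold with all $\kappa_l=\kappa$. Rescale $\Sigma$ to have trace $r$, and put $H=\Sigma-I_r$, $\varepsilon=\|H\|_F$, and*

$$a_{r,\kappa}=\frac{\kappa+2r-1}{\kappa+4r-3}. \tag{12}$$

*As $\varepsilon\to0$ with $r$ and $\kappa$ fixed, the following hold uniformly over $V\in\mathcal M$.*

*(i) If $\kappa>3$, then $\Phi(V)-I_r=a_{r,\kappa}(\Phi_0-I_r)+O(\varepsilon^2)$, up to order and signs.*

*(ii) If $\kappa=3$ and $r\ge4$, then $\Phi(V)-I_r=\frac{r+1}{2r}U'HU+O(\varepsilon^{3/2})$ for some orthogonal $U$.*

*(iii) If $\kappa=3$ and $r\le3$, then $\Phi(V)-I_r=O(\varepsilon^{3/2})$.*

*Proof.* See Appendix A.4. □

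The multiplier $a_{r,\kappa}$ lies strictly between $1/2$ and $1$. It tends to $1$ as $\kappa/r\to\infty$. As $\kappa/r\to0$ it tends to $1/2$, the slope of the square root at one. It therefore connects the two regimes of Corollary 1.

Part (ii) shows that, near equal strengths, the spurious correlations of Theorem 1 are of the same order as the dispersion of the strengths. With four factors, $\|\Phi(V)-I_r\|_F\sim\frac58\varepsilon$.

### 3.4 A consistent oblimin rotation

Quartimin is the case $\gamma=0$ of the direct oblimin criterion

$$\widehat Q_\gamma(R)=\widehat Q(R)-\gamma\sum_{j\ne k}\Big(\frac1N\sum_i(\widehat\Lambda R)_{ij}^2\Big)\Big(\frac1N\sum_i(\widehat\Lambda R)_{ik}^2\Big),$$

minimized under the constraint in (3). The choice $\gamma=\alpha$ cancels the first term of (5), which causes the distortion. We estimate this value by

$$\widehat\gamma=\min_{\|u\|=\|v\|=1}\frac1N\sum_i(\widehat z_i'u)^2(\widehat z_i'v)^2. \tag{13}$$

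**Theorem 5.** *Let Assumptions 1–2 hold with $\kappa_{\min}>3$.*

*(i) We have $\widehat\gamma\to_P\alpha$. Any rotation that minimizes $\widehat Q_{\widehat\gamma}$ up to $o_P(1)$ is consistent, up to order and signs, for $\Phi_0$ and for the loadings in cross-sectional mean square.*

*(ii) If $\Phi_0\ne I_r$ and $\gamma\ne\alpha$, then $V_0$ is not a stationary point of the limit of $\widehat Q_\gamma$.*

*Proof.* See Appendix A.5. □

Removing a Gaussian contribution from fourth moments is the idea behind cumulant methods in independent component analysis (Comon, 1994). Other consistent estimators exist for independent leptokurtic entries (Rohe and Zeng, 2023). Theorem 5 shows that the failure of quartimin can be repaired within its own family, and that it does not come from a lack of identification when $\kappa_{\min}>3$.

## 4 Implications for Monte Carlo designs

We now evaluate our formulas at the designs of Despois and Doz (2022), where $r=3$ and $G=I_3$. The calculations use the loadings as generated, before any standardization of the series. We ran no new simulations.

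### 4.1 Dense loadings

With uncorrelated factors, $\Sigma=I_3$. When $\Sigma$ is the identity, every minimizer has uncorrelated factors, whatever the value of $r$ (Appendix A.4). This design therefore cannot display the asymptotic effect of Theorem 1.

With correlations $(-0.4,0.2,0)$, the eigenvalues of $\Sigma$ are $1$ and $1\pm\sqrt{0.2}$. Hence $d_1^2\approx2.09$ exceeds $3d_2d_3\approx1.66$. For Gaussian loadings, $q(OV)=q(V)$ for every orthogonal $O$, so the limiting correlations depend on $\Sigma$ only through its eigenvalues. By Theorem 1 they are not all zero. They are also exactly those obtained from *uncorrelated* factors with strengths $d_1,d_2,d_3$.

### 4.2 Block loadings

Each variable has one large Gaussian loading with variance $\sigma_l^2$ and two centered Gaussian loadings with variance $\sigma_s^2$, all independent. The three blocks have equal sizes. A monomial of degree four with an odd exponent has two such exponents, at least one of them on a centered entry, so its mean is zero. Hence (2) holds when $\sigma_s^2>0$, with the following values.

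| $(\sigma_l^2,\sigma_s^2)$ | $\alpha$ | $\kappa$ | $a_{3,\kappa}$ |
|---|---|---|---|
| $(0.2,0.2)$ | 0.36 | 8.33 | 0.77 |
| $(0.5,0.2)$ | 0.36 | 10.83 | 0.80 |

For a true correlation of $-0.4$ and independent errors, their Table 4 reports $-0.32$ when $\sigma_s^2=0$ and $-0.23$ in both designs above. The small cross-loadings thus multiply the estimate by about $0.72$. The comparison is only indicative, since (12) is a first-order limit and their panel has $N=60$ and $T=100$. It suggests that most of this additional attenuation would persist in large samples.

## 5 Conclusions

In the models studied here, the correlations reported by quartimin reflect the principal component eigenvalues as well as the true correlations. With Gaussian loadings and at least four uncorrelated factors of distinct strengths, spurious correlations always appear. With many factors and comparable eigenvalues, the reported spectrum follows a square-root law when the kurtoses are small relative to $r$, and approaches the true spectrum when they are large relative to $r$.

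Some questions remain open. For three factors with Gaussian loadings and $d_1^2<3d_2d_3$, we prove only that the true solution is a local minimum, and we do not treat the boundary case. For large $r$ with kurtosis proportional to $r$, we do not determine the limiting spectrum. Finally, our results on estimators concern global minimizers, which a numerical algorithm may miss.

## A Proofs

### A.1 Preliminary results and notations

We use four standard facts (Bhatia, 1997; Wedin, 1972).

- **(F1)** $\|AB\|_*\le\|A\|_F\|B\|_F$.
- **(F2)** The $\ell_1$ distance between the ordered eigenvalues of symmetric matrices $A$ and $B$ is at most $\|A-B\|_*$.
- **(F3)** Every real symmetric matrix is orthogonally similar to a matrix with constant diagonal.
- **(F4)** Let $A$ have rank $r$ and smallest nonzero singular value $\sigma$, and let $\|B-A\|<\sigma/2$. The projectors on the first $r$ left singular vectors of $A$ and $B$ differ in norm by $O(\|B-A\|/\sigma)$.

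For feasible $V$, write $C=V'V$, $\tau=\operatorname{tr}C$, and $P_j=\sum_{k\ne j}v_kv_k'$. Since all $\kappa_l\ge3$,

$$q(V)\ge\sum_{j\ne k}\|v_j\|^2\|v_k\|^2=\sum_j\|v_j\|^2\operatorname{tr}P_j. \tag{A1}$$

Multiplying $\Sigma$ by $t^2$ multiplies the feasible matrices by $t$ and their criteria by $t^4$, and leaves $Y$ unchanged. We may therefore rescale $\Sigma$ freely.

**Lemma 1.** *Every feasible $V$ has $\|v_j\|^2\ge d_r$ for all $j$, and the feasible sublevel sets of $q$ are compact. If $\Sigma_n\to\Sigma$ with $r$ and the $\kappa_l$ fixed, any sequence of minimizers for $\Sigma_n$ is bounded, and its limit points are minimizers for $\Sigma$.*

*Proof.* By (4), $y_j'\Sigma^{-1/2}v_j=1$, which gives $\|v_j\|^2\ge d_r$. Then (A1) gives $q(V)\ge(r-1)d_r\tau$. Compactness follows because $Y$ is bounded and the conditions $VY'=\Sigma^{1/2}$ and $\|y_j\|=1$ are closed. For the last claim, fix any invertible $Y$ with unit columns, compare the minimizer for $\Sigma_n$ with $\Sigma_n^{1/2}(Y')^{-1}$, and pass to the limit. □

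**Proof of Proposition 1.** The claim about $\mathcal M$ follows from Lemma 1.

The $r$th singular value of $F\Lambda'/\sqrt{NT}$ tends to $\sqrt{d_r}$, and $\|e\|/\sqrt{NT}=o_P(1)$. By (F4), there are random orthogonal matrices $O$ with $\|\widehat F-F\Phi_0^{-1/2}O\|=o_P(\sqrt T)$. Hence $\widehat F'F/T=O'\Phi_0^{1/2}+o_P(1)$.

Let $e_i$ be the $i$th column of $e$. We have $\widehat\lambda_i=(\widehat F'F/T)\lambda_i+\zeta_i$ with $\zeta_i=\widehat F'e_i/T$. Since $\|\zeta_i\|^2\le\|e_i\|^2/T$ and $\sum_i\|\zeta_i\|^2\le r\|e\|^2/T$,

$$\frac1N\sum_i\|\zeta_i\|^4\le\max_i\frac{\|e_i\|^2}T\cdot\frac{r\|e\|^2}{NT}=o_P(1).$$

Put $J=G^{1/2}\Phi_0^{1/2}O$, so that $JJ'=\Sigma$, and $\widetilde z_i=(J')^{-1}\widehat\lambda_i$. Then

$$\frac1N\sum_i\|\widetilde z_i-z_i\|^4=o_P(1). \tag{A2}$$

By Hölder's inequality, the second and fourth sample moments of the $\widetilde z_i$ have the same limits as those of the $z_i$.

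Set $V=JR$. Then $(\widehat\Lambda R)_{ij}=\widetilde z_i'v_j$ and $(R'R)^{-1}=\Phi(V)$. Uniformly over unit vectors $u$ and $v$,

$$\frac1N\sum_i(\widetilde z_i'u)^2(\widetilde z_i'v)^2\to_P\alpha[1+h(u,v)], \tag{A3}$$

where $h(u,v)=2(u'v)^2+\sum_l(\kappa_l-3)u_l^2v_l^2\ge0$. The limit is at least $\alpha$. By homogeneity, $\widehat Q(R)/(\alpha q(JR))\to_P1$ uniformly over all $R$ satisfying the constraint.

With probability tending to one, $\widehat Q$ therefore has compact sublevel sets and attains its minimum. Moreover, $q(J\widehat R)\to_P\min q$. By compactness, the distance from $J\widehat R$ to $\mathcal M$ tends to zero in probability, and the result follows from the continuity of $\Phi(\cdot)$. □

### A.2 Proof of Theorem 1

Here $\Sigma=D=\operatorname{diag}(d_1,\dots,d_r)$ and $Y_0=I_r$.

**Step 1 (second-order expansion).** The matrices near $I_r$ with unit columns are parametrized by their off-diagonal part $E$. Up to $O(\|E\|^3)$,

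$$Y=I_r+E-\tfrac12(E'E)_d,\qquad Y^{-1}=I_r-E+E^2+\tfrac12(E'E)_d.$$

Since $V=D^{1/2}(Y')^{-1}$ and $C=Y^{-1}D(Y')^{-1}$,

$$C_{jj}=d_j+\sum_{k\ne j}\big[d_j(2E_{jk}E_{kj}+E_{kj}^2)+d_kE_{jk}^2\big]+O(\|E\|^3).$$

For $j\ne k$, up to $O(\|E\|^2)$,

$$C_{jk}=-(d_kE_{jk}+d_jE_{kj}),\qquad V_{kj}=-\sqrt{d_k}\,E_{jk}.$$

Substitution in (5) gives $q(V)=q(V_0)+2\sum_{j<k}f_{jk}(E_{jk},E_{kj})+O(\|E\|^3)$, where

$$\begin{aligned}f_{jk}(x,y)={}&(m+b)[a(2xy+y^2)+bx^2]+(m+a)[b(2xy+x^2)+ay^2]\\&+2(bx+ay)^2+(\kappa_k-3)b^2x^2+(\kappa_j-3)a^2y^2\\={}&b(2m+a+\kappa_kb)x^2+2[m(a+b)+4ab]xy+a(2m+b+\kappa_ja)y^2.\end{aligned}$$

There is no linear term, so $V_0$ is stationary. The forms $f_{jk}$ involve disjoint variables, have positive diagonal coefficients, and have determinants $\Delta_{jk}$. This proves the two statements about local minimality in (ii).

**Step 2 (solutions with uncorrelated factors).** If $\Phi(V)=I_r$, then $Y$ is orthogonal, $V=D^{1/2}Y$, and $C=Y'DY$. Since $\operatorname{tr}C$ and $\|C\|_F$ do not depend on $Y$,

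$$q(V)-q(V_0)=3\|C_o\|_F^2+\sum_l(\kappa_l-3)d_l^2\Big(1-\sum_jY_{lj}^4\Big)\ge0. \tag{A4}$$

If some $\Delta_{jk}<0$, then $\min q<q(V_0)$. No element of the compact set $\mathcal M$ then has $\Phi(V)=I_r$, and Proposition 1 completes the proof of (ii).

**Step 3 (two factors).** If $r=2$,

$$q(V)\ge2\det C+6C_{12}^2=\frac{2d_1d_2}{\det\Phi(V)}+6C_{12}^2\ge2d_1d_2=q(V_0).$$

Equality requires $\Phi(V)=I_2$ and $C$ diagonal. As $d_1\ne d_2$, this makes $Y$ a signed permutation matrix, which proves (i).

**Step 4 (kurtosis 3).** Expanding (6) with $\kappa_j=\kappa_k=3$ gives (7). If $r=3$ and $d_1^2<3d_2d_3$, then also $d_2^2<3d_1d_3$ and $d_3^2<3d_1d_2$, so all three determinants are positive. If $d_1^2>3d_2d_3$, then $\Delta_{23}<0$. If $r\ge4$, the two weakest factors have $m\ge d_1+d_2>a+b$. Hence $m^2>4ab$ and $\Delta_{r-1,r}<0$.

Suppose that, in one of the last two cases, a local minimizer has $\Phi(V)=I_r$. By (A4), it is a local maximizer of $\sum_jC_{jj}^2$ over orthogonal $Y$. Rotating columns $j$ and $k$ through an angle $\theta$ preserves $C_{jj}+C_{kk}$ and the other diagonal entries. It rotates the vector $(C_{jj}-C_{kk},2C_{jk})$ through $\pm2\theta$. The square of the first coordinate is locally maximal only if $C_{jk}=0$. Thus $C$ is diagonal, and $V=V_0$ up to order and signs. This contradicts Step 1. □

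*Remark.* In this setting, $\widehat\Lambda'\widehat\Lambda/N=O'DO+o_P(1)$ is diagonal. Hence $O$ approaches the signed permutation matrices, and PCA is consistent by (A2). The varimax criterion converges uniformly over orthogonal $Y$ to

$$(3\alpha-1)\sum_jC_{jj}^2+\alpha\sum_l(\kappa_l-3)d_l^2\sum_jY_{lj}^4.$$

If $\alpha>1/3$, this is maximized only at $V_0$.

### A.3 Proofs of Theorems 2 and 3 and Corollary 1

**Lemma 2.** *Rescale $\Sigma$ so that $\operatorname{tr}\Sigma^{1/2}=r$, and let $V$ be feasible.*

*(i) $\|V-Y\|_F^2=\tau-r$, and $r^{-1}\sum_j|\phi_j-w_j|\le\sqrt{\tau/r-1}$.*

*(ii) If $\mu_1\ge\dots\ge\mu_r$ are the eigenvalues of $P_j$, then for $0\le n\le r$,*

$$\sum_{i>n}\mu_i\ge r\max\{1-(n+1)\omega,0\}^2.$$

*(iii) There is a feasible $V^*$ with $V^*V^{*\prime}=\Sigma^{1/2}$. Moreover, $\operatorname{tr}\Sigma\le\omega r^2$.*

*Proof.* After rescaling, the eigenvalues of $\Sigma^{1/2}$ are the $w_j$, and $w_1=\omega r$.

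(i) We have $\|Y\|_F^2=r$ and $\operatorname{tr}(VY')=r$, which gives the identity. Since $YY'-\Sigma^{1/2}=(Y-V)Y'$, fact (F1) gives $\|YY'-\Sigma^{1/2}\|_*\le\sqrt{r(\tau-r)}$. The matrices $YY'$ and $\Phi(V)$ have the same eigenvalues, so (F2) applies.

(ii) Let $\Pi$ be the projector on the orthogonal complement of $v_j$ and the first $n$ eigenvectors of $P_j$. Its kernel has dimension at most $n+1$, and $\Pi v_j=0$. Therefore

$$r-(n+1)\omega r\le\operatorname{tr}(\Pi\Sigma^{1/2})=\operatorname{tr}(\Pi VY')\le\sqrt r\,\|\Pi V\|_F,$$

and $\|\Pi V\|_F^2=\operatorname{tr}(\Pi P_j)\le\sum_{i>n}\mu_i$.

(iii) By (F3), choose an orthogonal $U$ such that $U'\Sigma^{1/2}U$ has unit diagonal. Then $V^*=Y^*=\Sigma^{1/4}U$ satisfies (4) and is feasible. Finally, $\operatorname{tr}\Sigma=\sum_jw_j^2\le w_1r$. □

The matrix $V^*$ satisfies $V^{*\prime}V^*=\Phi(V^*)$, so it is a proportional solution in the sense of Harris and Kaiser. For every $z\in\mathbb R^r$,

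$$\sum_{j\ne k}(z'v_j^*)^2(z'v_k^*)^2\le(z'\Sigma^{1/2}z)^2. \tag{A5}$$

**Proof of Theorem 2(i).** Use the scaling of Lemma 2. By (A1) and Lemma 2(ii) with $n=0$, we have $q(V)\ge\tau r(1-\omega)^2$. By (A5) and (2),

$$q(V)\le q(V^*)\le r^2+(\kappa_{\max}-1)\operatorname{tr}\Sigma\le r^2[1+(\kappa_{\max}-1)\omega].$$

Hence $\tau/r-1\le(\kappa_{\max}+1)\omega/(1-\omega)^2$, and Lemma 2(i) gives (9). □

**Proof of Theorem 3.** Take $\Sigma=\widehat\Lambda'\widehat\Lambda/N$ and $V=\Sigma^{1/2}R$, with the data rescaled as in Lemma 2. That lemma uses only (4) and feasibility, so it applies with $\omega=\widehat\omega$. We have

$$\widehat Q(R)=\sum_j\frac1N\sum_i(\widehat z_i'v_j)^2\,\widehat z_i'P_j\widehat z_i.$$

Replace each eigenvalue $\mu$ of $P_j$ by $\min(\mu,2\omega r)$. If $n$ eigenvalues are changed, Lemma 2(ii) shows that the resulting trace is at least

$$2n\omega r+r[1-2(n+1)\omega]=r(1-2\omega)>0.$$

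Scaling down if necessary, we obtain $A_j$ with $0\preceq A_j\preceq P_j$, $\operatorname{tr}A_j=r(1-2\omega)$, and $\|A_j\|\le2\omega r$. In particular, $\|A_j\|_F^2\le2\omega r^2$.

The sample mean of $\widehat z_i'A\widehat z_i$ is $\operatorname{tr}A$. By (11) and the Cauchy–Schwarz inequality for sample covariances,

$$\frac1N\sum_i(\widehat z_i'v_j)^2\,\widehat z_i'A_j\widehat z_i\ge\|v_j\|^2\big(\operatorname{tr}A_j-K\|A_j\|_F\big)\ge\|v_j\|^2r(1-\beta).$$

Summing over $j$ gives $\widehat Q(R)\ge\tau r(1-\beta)$. By (A5) and (11), the criterion at $V^*$ is at most $r^2(1+K\omega)\le r^2(1+\beta)$. A minimizer therefore has $\tau/r-1\le2\beta/(1-\beta)$, and Lemma 2(i) concludes. □

**Proof of Theorem 2(ii).** In row $l$ of $V$, let $x_l=V_{l,j(l)}$ be an entry of largest absolute value. Let $\Xi$, with rows $\xi_l'$, be obtained from $V$ by setting these $r$ entries to zero. For each $j$, $\sum_{k\ne j}V_{lk}^2\ge\|\xi_l\|^2$. Hence $\sum_{j\ne k}V_{lj}^2V_{lk}^2\ge\|\xi_l\|^4$.

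Since $q(V)\le q(V_0)\le s^2$, we obtain $\sum_l\|\xi_l\|^4\le s^2/(\kappa_{\min}-3)$. By the Cauchy–Schwarz inequality,

$$\|\Xi\|_F^2\le s\sqrt{r/(\kappa_{\min}-3)},\qquad\text{that is,}\qquad\sqrt{rd_1}\,\|\Xi\|_F\le s\eta.$$

Let $\sigma_l=\sqrt{g_l}\,y_{0l}$ be column $l$ of $\Sigma^{1/2}$, where $y_{0l}$ is column $l$ of $Y_0$. For any orthogonal projector $\Pi$, we have $\|Y'\Pi\Sigma^{1/2}\|_F\le\sqrt{rd_1}$, and thus

$$\operatorname{tr}(\Pi\Sigma)=\operatorname{tr}(VY'\Pi\Sigma^{1/2})\le\sum_lx_l\,y_{j(l)}'\Pi\sigma_l+s\eta. \tag{A6}$$

First take $\Pi=I_r-y_jy_j'$. The terms with $j(l)=j$ vanish, and the others sum to at most $\sqrt{s\operatorname{tr}P_j}$. The left side is at least $s-d_1=s(1-c/r)$. Hence $\operatorname{tr}P_j\ge s(1-\eta-c/r)^2$ for every $j$. With (A1) and $q(V)\le s^2$, this gives $\tau\le s(1-\eta-c/r)^{-2}$.

Now take $\Pi=I_r$ in (A6). Since $\sum_lx_l^2\le\tau$,

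$$\sum_l\|\sigma_l-x_ly_{j(l)}\|^2\le s+\tau-2s(1-\eta).$$

The $l$th term on the left is at least $g_l(1-\max_j\rho_{lj}^2)$. Dividing by $s$ proves (10). □

**Proof of Corollary 1.** Suppose $d_1/d_r\le c_0$. Then $\omega\le\sqrt{c_0}/r$, and (i) follows from (9).

In case (ii), $c\le c_0$ and $\eta\to0$. Also $g_l/s\ge1/(c_0r)$, because $g_l=\Sigma_{ll}\ge d_r$. Put $\delta_l=\min_{j,\pm}\|y_{0l}\pm y_j\|$. Since $\delta_l^2\le2(1-\max_j\rho_{lj}^2)$, inequality (10) gives $\sum_l\delta_l^2=o(r)$.

The smallest eigenvalue of $\Phi_0$ is at least $1/c_0$, so $\|y_{0l}\pm y_{0k}\|^2\ge2/c_0$ for $l\ne k$. The indices with $\delta_l^2<1/(2c_0)$ are therefore matched to distinct columns of $Y$, and only $o(r)$ indices remain. Complete the matching arbitrarily, and reorder and sign the columns accordingly. Then $\|Y-Y_0\|_F^2=o(r)$. By (F1),

$$\|Y'Y-Y_0'Y_0\|_*\le2\sqrt r\,\|Y-Y_0\|_F=o(r).\qquad\square$$

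### A.4 Proof of Theorem 4

Use the polar decomposition $Y=U(I_r+S)^{1/2}$, where $U$ is orthogonal and $S=\Phi(V)-I_r$ is symmetric with zero diagonal. Every such pair with $I_r+S$ positive definite is feasible. With $B=U'HU$,

$$V=\Sigma^{1/2}U(I_r+S)^{-1/2},\qquad C=(I_r+S)^{-1/2}(I_r+B)(I_r+S)^{-1/2}.$$

**Step 1 (localization).** When $\Sigma=I_r$, Lemma 1 and (5) give $q(V)\ge r(r-1)=q(I_r)$. Equality forces $C=I_r$, hence $S=0$. If $\kappa>3$, it also forces each row of $V$ to have a single nonzero entry.

By Lemma 1, $S\to0$ uniformly over the minimizers as $\varepsilon\to0$. If $\kappa>3$, we may also order and sign the columns so that $U\to I_r$.

**Step 2 (expansion).** Let $t=\|S\|_F+\varepsilon$ and $Z=C-I_r$. Since $\operatorname{tr}B=\operatorname{tr}S=0$, we have, uniformly in $U$,

$$Z=B-S+O(t^2),\qquad\operatorname{tr}Z=\|S\|_F^2-\operatorname{tr}(B_oS)+O(t^3).$$

The first two terms of (5) sum to

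$$\begin{aligned}&(\operatorname{tr}C)^2-\|C_d\|_F^2+2\|C_o\|_F^2\\&\quad=r(r-1)+2(r-1)\operatorname{tr}Z-\|B_d\|_F^2+2\|B_o-S\|_F^2+O(t^3)\\&\quad=r(r-1)+2r\|S-a_{r,3}B_o\|_F^2-b_r\|B_o\|_F^2-\|B_d\|_F^2+O(t^3),\end{aligned} \tag{A7}$$

where $a_{r,3}=(r+1)/(2r)$ and $b_r=(r-1)^2/(2r)$. Note that $b_r<1$ for $r=2,3$ and $b_r>1$ for $r\ge4$.

**Step 3 ($\kappa=3$).** Now (A7) is the whole criterion. Comparing a minimizer with the point $(U,0)$, and using $S\to0$, gives $S=O(\varepsilon)$. The remainder is therefore $O(\varepsilon^3)$. Recall that $\|B_o\|_F^2+\|B_d\|_F^2=\varepsilon^2$.

If $r\ge4$, fact (F3) provides a competitor with $B_d=0$ and $S=a_{r,3}B$. Comparison with it shows that every minimizer satisfies

$$2r\|S-a_{r,3}B_o\|_F^2+(b_r-1)\|B_d\|_F^2=O(\varepsilon^3),$$

which proves (ii). If $r\le3$, a competitor with $B_o=0$ and $S=0$ gives

$$2r\|S-a_{r,3}B_o\|_F^2+(1-b_r)\|B_o\|_F^2=O(\varepsilon^3),$$

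which proves (iii).

**Step 4 ($\kappa>3$).** Write $U=\exp\Omega$ with $\Omega$ small and skew-symmetric. The criterion is smooth in $(S,\Omega,H)$ near zero. To first order, $B=H$ and $V=I_r+(H-S)/2+\Omega$. To second order, the last term of (5) is

$$2(\kappa-3)\|V_o\|_F^2=\tfrac{\kappa-3}2\|S-H_o\|_F^2+2(\kappa-3)\|\Omega\|_F^2.$$

Apart from terms that involve neither $S$ nor $\Omega$, the second-order Taylor polynomial of $q$ is thus

$$2r\|S-a_{r,3}H_o\|_F^2+\tfrac{\kappa-3}2\|S-H_o\|_F^2+2(\kappa-3)\|\Omega\|_F^2.$$

Its Hessian in $(S,\Omega)$ is positive definite. By the implicit function theorem, $q$ has a unique stationary point near zero, which is smooth in $H$ and satisfies

$$S=\frac{(r+1)+(\kappa-3)/2}{2r+(\kappa-3)/2}\,H_o+O(\varepsilon^2)=a_{r,\kappa}H_o+O(\varepsilon^2).$$

By Step 1, every minimizer coincides with this point for small $\varepsilon$. Finally, $G=I_r+H_d$ gives $\Phi_0-I_r=H_o+O(\varepsilon^2)$, which proves (i). □

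### A.5 Proof of Theorem 5

(i) Use $J$, $\widetilde z_i$, and $h$ from Appendix A.1. Let $\widehat m(u,v)$ be the left side of (A3), and let $\widehat n(u)=N^{-1}\sum_i(\widetilde z_i'u)^2$.

The minimum of $\widehat m(u,v)/(\widehat n(u)\widehat n(v))$ over nonzero $u,v$ is unchanged by an invertible linear transformation of the $\widetilde z_i$. It therefore equals $\widehat\gamma$. On unit vectors, the ratio tends uniformly to $\alpha(1+h)$. Since $h\ge0$ vanishes at two distinct coordinate vectors, $\widehat\gamma\to_P\alpha$.

Put $\widehat h(u,v)=\widehat m(u,v)-\widehat\gamma\,\widehat n(u)\widehat n(v)$. This function is nonnegative and tends to $\alpha h$ uniformly on unit vectors. With $V=JR$ and $u_j=v_j/\|v_j\|$, Lemma 1 gives

$$\widehat Q_{\widehat\gamma}(R)=\sum_{j\ne k}\|v_j\|^2\|v_k\|^2\,\widehat h(u_j,u_k)\ge d_r^2\sum_{j\ne k}\widehat h(u_j,u_k).$$

The criterion is $o_P(1)$ at the feasible point $V_0$. Any approximate minimizer therefore has $\sum_{j\ne k}h(u_j,u_k)=o_P(1)$.

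Since $\kappa_{\min}>3$, this sum vanishes only when the $r$ unit vectors have disjoint supports. By compactness, $W=(u_1,\dots,u_r)\to_PI_r$, up to order and signs. Feasibility then gives

$$\|v_j\|^2=\big(W^{-1}\Sigma(W')^{-1}\big)_{jj}\to_Pg_j.$$

Hence $V\to_PV_0$ and $\Phi(V)\to_P\Phi_0$. By (A2), the rotated loadings satisfy $N^{-1}\sum_i\|V'\widetilde z_i-\lambda_i\|^2=o_P(1)$.

(ii) The limit of $\widehat Q_\gamma$ is $(\alpha-\gamma)\sum_{j\ne k}\|v_j\|^2\|v_k\|^2$, plus a nonnegative polynomial that vanishes at $V_0$ and so has zero gradient there.

Choose $j\ne k$ with $\rho=(\Phi_0)_{jk}\ne0$, and let $\iota_j$ denote the $j$th coordinate vector. Change only columns $j$ and $k$ of $V_0$, to

$$v_j(t)=\sqrt{g_j(1-2\rho t+t^2)}\;\iota_j,\qquad v_k(t)=\sqrt{g_k}\,\iota_k+t\sqrt{g_j}\,\iota_j.$$

This subtracts $t$ times factor $k$ from factor $j$ and standardizes the result, so the curve is feasible. The derivative of the limiting criterion at $t=0$ is $-4(\alpha-\gamma)\rho\,g_j(s-g_j)$, which is nonzero. □
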